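# Late Phase Implicit Bias Can Provably Compute: Predicting Grokking Is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Lyu et al. (2024) explain grokking as a transition from a kernel predictor to a KKT point of a norm minimization problem. Their theory determines the first predictor, but not which KKT point is selected or what happens on the way. We show that the transition can carry out arbitrary polynomial-space computations. This holds for two-layer nets with quadratic activation, trained by gradient flow from a large multiple of the identity with small weight decay. By choosing only the training set, one can make the test predictions follow any polynomial differential equation, and hence trace any continuous curve, while the training data remain fitted. Deciding whether the net groks is PSPACE-hard, even at constant accuracy on a unit-norm input, although training always converges to a global minimizer. Consequently, no efficiently computable regularizer describes the late phase implicit bias, even one that depends on the data, unless $\mathsf{PSPACE}=\mathsf P^{\mathsf{NP}}$.

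## 1 Introduction

An over-parameterized net can fit its training set in many ways, and its test error depends on which fit the optimizer selects. The theory of implicit bias tries to identify this fit without following the trajectory, usually as the minimizer of some regularizer.

Grokking (Power et al., 2022) is a demanding test of this program: a net memorizes its data, stays on a long plateau, and then suddenly generalizes. Lyu et al. (2024) proved that large initialization $\alpha$ and small weight decay $\lambda$ produce such a transition in homogeneous nets. At time $\frac{1-c}{\lambda}\log\alpha$ the net is a kernel predictor. By time $\frac{1+c}{\lambda}\log\alpha$ it has approached a KKT point of norm minimization. Later work describes the slow motion as a Riemannian gradient flow of the norm (Boursier et al., 2025; Kim, 2026). Two basic questions remain:

1. What can the test predictions do during the transition?
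2. Can the outcome be read off from the data, through a better regularizer or a progress measure, without waiting for training to finish?

**Our Contributions.** We answer both questions in the worst case, for the matrix factorization model and the initialization of Lyu et al. On vector inputs this model is a two-layer net with quadratic activation. Its objective is equivalent to a convex program, and gradient flow always finds a global minimizer. We show that the flow can nevertheless be programmed. Weight decay moves the net slowly along the interpolating set, and a suitable training set turns this motion into an analog computer.

Our results are as follows.

1. The test predictions can follow any vector field given by an arithmetic circuit (Theorem 3.2). Every continuous learning curve can be approximated, including any finite alternation of grokking and misgrokking (Corollary 3.3).
2. The late phase prediction is PSPACE-hard to approximate (Theorem 3.4). Under a standard complexity assumption, this excludes every efficiently computable variational description of the late phase (Corollary 3.5).

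Earlier impossibility results for matrix factorization and ReLU nets exclude norms or data-independent regularizers. Earlier constructions that compute by gradient descent design the architecture or the order of the examples. Here the architecture, initialization and loss are fixed, and training is full-batch. See Appendix A.

## 2 Motivating Example: A Matrix Remembers Its Path

This section is informal.

**Diagonal Nets Forget.** For a diagonal linear net with effective weight $w$, the vector $\operatorname{arcsinh}(w/2\delta)$ stays in the span of the inputs, where $\delta=\alpha^2e^{-2\lambda t}$. This is the calculation of Woodworth et al. (2020) with a decaying scale. At every time, $w$ therefore minimizes an explicit convex function among the weights with the same training outputs. The path does not matter.

**Matrices Remember.** Now let the net represent a positive definite matrix

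$$W=\begin{pmatrix}1&a&b\\ a&1&z\\ b&z&2\end{pmatrix}$$

with small off-diagonal entries. Suppose that the data fix the diagonal, tie $a$ and $b$ to other slowly moving weights, and leave $z$ free. To second order, the late phase dynamics give

$$dz=\tfrac12\,d(ab)-\tfrac16\,a\,db.$$

When $(a,b)$ goes around a loop, $z$ changes in proportion to the enclosed area. This block is an integrator, the basic component of the differential analyzer (Shannon, 1941). The difficulty is to connect many such blocks in a feedback loop, since in a gradient system every connection acts in both directions.

## 3 Computation with Large Initialization and Small Weight Decay

### 3.1 Theoretical Setup

Let $\theta=(U,V)$ be a pair of square matrices, and consider the $2$-homogeneous net

$$f(\theta;x)=\|U^\top x\|^2-\|V^\top x\|^2=x^\top Wx,\qquad W=UU^\top-VV^\top .$$

Given a training set $\mathcal D=\{(x_i,y_i)\}_{i=1}^n$, we run gradient flow on

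$$\mathcal L_\lambda(\theta)=\mathcal L(\theta)+\frac\lambda2\|\theta\|^2,\qquad \mathcal L(\theta)=\frac1n\sum_{i=1}^n\big(f(\theta;x_i)-y_i\big)^2,$$

from $U(0)=V(0)=\alpha I$. All data are rational and written in binary.

The matrices $UU^\top$ and $VV^\top$ obey a closed equation. So the same predictor arises at any width if both start at $\alpha^2I$. At each fixed time, it is also the infinite-width limit of Gaussian initialization with variance $\alpha^2/\text{width}$.

Spurious local minima play no role in what follows.

**Proposition 3.1.** *For every training set and all $\alpha,\lambda>0$, the flow converges to a global minimizer of $\mathcal L_\lambda$.*

### 3.2 The Transition Is Universal

An arithmetic circuit has addition gates, multiplication gates and rational constants.

**Theorem 3.2.** *There is a polynomial-time algorithm with the following property. Its input is a circuit computing $F:\mathbb R^k\to\mathbb R^k$, a box $\mathcal B$ with $0$ in its interior, a bound on all gate values over $\mathcal B$, and $\epsilon>0$. Its output is a training set, $k$ test inputs and a number $\kappa>0$.*

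*Let $\alpha\ge1/\kappa$ and $0<\lambda\le\kappa^3$. Let $z(t)\in\mathbb R^k$ be the vector of test predictions, and put*

$$\sigma(t)=\tanh\big(\kappa^3(\lambda t-\log\alpha)_+\big).$$

*Then $\mathcal L(\theta(t))\le\epsilon\,\mathcal L(\theta(0))$ and*

$$\Big\|z(t)-\int_1^tF(z)\,d\sigma\Big\|_\infty\le\epsilon$$

*for all $t\ge1$ until $z$ leaves $\mathcal B$.*

Since $F$ can be exponentially large, the interval $0\le\sigma<1$ has room for exponentially many steps of a computation.

**Key Proof Insight.** Each direction that changes neither the training outputs nor the trace of $W$ gives a balance law. On commuting blocks this law integrates to an algebraic relation, from which we build a squaring gate. Giving successive gates rapidly decreasing weights makes their backward influence negligible. To close the feedback loop, the lightest gate must then move a much heavier variable. The block of Section 2 does this by accumulating a tiny effect over many oscillations. Two of its diagonal entries are equal, so its reaction on the gate is an exact differential to second order and does not accumulate. See Appendix D.

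**Corollary 3.3 (Any learning curve).** *Let $\gamma:[0,\infty)\to\mathbb R^k$ be continuous, with $\gamma(0)=0$ and a finite limit at infinity, and let $\epsilon>0$. There are a training set, test inputs and $\kappa>0$ such that, for all $\alpha\ge1/\kappa$, $0<\lambda\le\kappa^3$ and $t\ge1$, the test predictions are within $\epsilon$ of $\gamma(\kappa^3(\lambda t-\log\alpha)_+)$.*

Every choice of test labels is realizable together with the training labels. The net can thus grok and misgrok in any prescribed pattern. As $\alpha\to\infty$, the whole pattern lies inside the window $\frac{1\pm c}{\lambda}\log\alpha$.

### 3.3 The Outcome Is PSPACE-Hard

The test inputs of Theorem 3.2 have large norm and read small entries of $W$. The next theorem shows that the computation can also determine entries of constant size.

**Theorem 3.4.** *For every language in $\mathsf{PSPACE}$, there is a polynomial-time algorithm that maps a word to a training set with $\|x_i\|\le1$ and $|y_i|\le1$, a unit vector $x_*$, and a number $\kappa\in(0,0.01)$. For all $\alpha\ge1/\kappa$ and $0<\lambda\le\kappa^3$:*

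1. *For all $t\ge1$, $\mathcal L(\theta(t))\le\kappa\,\mathcal L(\theta(0))$ and $\|W(t)\|_{\rm op}\le4$.*
2. *For $1\le t\le\frac1\lambda(\log\alpha+\kappa^{-4})$, $|f(\theta(t);x_*)|\le0.01$.*
3. *For all $t\ge\frac1\lambda(\log\alpha+\kappa^{-6})$, $f(\theta(t);x_*)$ is within $0.01$ of $+1$ if the word is in the language, and within $0.01$ of $-1$ otherwise.*

*Some net of the same architecture fits the training set exactly and has output $+1$ at $x_*$.*

With that net as the target, training groks on $x_*$ exactly when the word is in the language. The early phase predictor, by contrast, is computed by solving a linear system. So no polynomial-time test of the data and this predictor foresees grokking in general, unless $\mathsf P=\mathsf{PSPACE}$.

**Key Proof Insight.** We run a polynomial-space computation using Theorem 3.2 and then amplify its answer. Weight decay first squeezes a $2\times2$ block of $W$ until it is nearly singular. The computation sets the sign of its tiny off-diagonal entry. The block later expands and preserves its correlation. See Appendix E.

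### 3.4 No Regularizer Describes the Late Phase

Fix $c>0$ and $\lambda=\alpha^{-p}$ with $p>0$, as in Lyu et al. A *late phase prediction* at $x$ is a limit point of $f(\theta(\frac{1+c}\lambda\log\alpha);x)$ as $\alpha\to\infty$.

A *variational description* consists of two polynomial-time rational-valued functions, a regularizer $\mathcal R(\mathcal D,w)$ and a decoder $\Phi(\mathcal D,w,x)$. Here $w$ ranges over bit strings whose length is a fixed polynomial in the size of $\mathcal D$. For every minimizer $w$ of $\mathcal R(\mathcal D,\cdot)$ and every rational unit vector $x$, we require $\Phi(\mathcal D,w,x)$ to be within $1/2$ of a late phase prediction. The regularizer may be non-convex, data-dependent and NP-hard to minimize.

**Corollary 3.5.** *If a variational description exists, then $\mathsf{PSPACE}=\mathsf P^{\mathsf{NP}}$.*

**Proof.** Binary search with an NP oracle finds a minimizer $w$. On the instances of Theorem 3.4, item 3 applies for all large $\alpha$. The sign of $\Phi(\mathcal D,w,x_*)$ therefore decides the language. $\square$

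## 4 Conclusion

The two implicit biases behind grokking differ sharply in complexity. The early one is a linear system, while the late one is PSPACE-hard even when training solves a convex problem to global optimality. Under standard complexity assumptions, an efficient predictive theory of grokking must use assumptions on the data.

Our results have limitations. The training sets are engineered, use exponentially small numbers, and have many minimum-norm interpolants. The transition is exponentially long in the input size, and the initialization is exactly isotropic. We prove hardness but not membership in PSPACE. We leave open Gaussian initialization at polynomial width, ReLU nets, and matrix completion from individual entries.

## References

- E. Abbe and C. Sandon. On the universality of deep learning. *NeurIPS*, 2020.
- G. Andrade, R. Frongillo and G. Piliouras. No-regret learning in games is Turing complete. *EC*, 2023.
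- E. Boursier, S. Pesme and R.-A. Dragomir. A theoretical framework for grokking: interpolation followed by Riemannian norm minimisation. *NeurIPS*, 2025.
- M. Branicky. Universal computation and other capabilities of hybrid and continuous dynamical systems. *Theoret. Comput. Sci.*, 1995.
- V. Chatziafratis, T. Roughgarden and J. Wang. On the computational power of online gradient descent. *COLT*, 2019.
- D. D'Acunto and K. Kurdyka. Bounding the length of gradient trajectories. *Ann. Polon. Math.* 127, 2021.
- J. Fearnley, P. Goldberg, A. Hollender and R. Savani. The complexity of gradient descent: CLS = PPAD ∩ PLS. *STOC*, 2021.
- J. Fearnley and R. Savani. The complexity of the simplex method. *STOC*, 2015.
- S. Gunasekar, B. Woodworth, S. Bhojanapalli, B. Neyshabur and N. Srebro. Implicit regularization in matrix factorization. *NeurIPS*, 2017.
- T. Kim. Grokking on interpolation fibers: kernel tracking and weight-decay clocks in deep nonlinear networks. arXiv:2612.44264, 2026.
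- Z. Li, Y. Luo and K. Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization: greedy low-rank learning. *ICLR*, 2021.
- Z. Li, T. Wang, J. Lee and S. Arora. Implicit bias of gradient descent on reparametrized models: on equivalence to mirror descent. *NeurIPS*, 2022.
- K. Lyu, J. Jin, Z. Li, S. Du, J. Lee and W. Hu. Dichotomy of early and late phase implicit biases can provably induce grokking. *ICLR*, 2024.
- R. Murray and S. Sastry. Nonholonomic motion planning: steering using sinusoids. *IEEE Trans. Automat. Control*, 1993.
- A. Power, Y. Burda, H. Edwards, I. Babuschkin and V. Misra. Grokking: generalization beyond overfitting on small algorithmic datasets. arXiv:2201.02177, 2022.
- N. Razin and N. Cohen. Implicit regularization in deep learning may not be explainable by norms. *NeurIPS*, 2020.
- C. Shannon. Mathematical theory of the differential analyzer. *J. Math. Phys. (MIT)*, 1941.
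- G. Vardi and O. Shamir. Implicit regularization in ReLU networks with the square loss. *COLT*, 2021.
- B. Woodworth et al. Kernel and rich regimes in overparametrized models. *COLT*, 2020.

## A Additional Related Works

**Limits of Implicit Regularization.** Gunasekar et al. (2017) conjectured that unregularized matrix factorization from small initialization minimizes the nuclear norm. Razin and Cohen (2020) showed that norms can fail to describe this bias, and Li et al. (2021) refuted the conjecture. Vardi and Shamir (2021) ruled out nontrivial data-independent regularizers for simple ReLU models. Li et al. (2022) connected mirror descent descriptions to commutativity of the parametrization. Our integrator exploits the failure of that commutativity.

**Computation by Learning Dynamics.** The closest result is that of Chatziafratis et al. (2019), who encode polynomial-space computations in online gradient descent using discrete steps on a designed sequence of examples. Abbe and Sandon (2020) emulate learning algorithms by designing the net and its initialization. Andrade et al. (2023) obtain universality for learning in games. Fearnley et al. (2021) classify the different problem of finding *some* approximate KKT point. Theorem 3.4 is similar in spirit to the theorem of Fearnley and Savani (2015) that the solution selected by Dantzig's simplex rule is PSPACE-hard to find.

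**Borrowed Ideas.** Solving differential equations with integrators is due to the differential analyzer literature (Shannon, 1941). Steering by sinusoids is standard in control (Murray and Sastry, 1993). The two-register iteration in Appendix E.1 is due to Branicky (1995).

## B Preliminaries

Put $\tau=\lambda t$ and $\delta=\alpha^2e^{-2\tau}$. Primes denote $d/d\tau$, $|\cdot|$ is the Frobenius norm, and $\mathsf L_N(G)=NG+GN$. The flow is

$$U'=(S-I)U,\qquad V'=-(S+I)V,\qquad S=-\frac4{\lambda n}\sum_i\big(f(\theta;x_i)-y_i\big)x_ix_i^\top .$$

Hence $U^\top V=\delta I$. The matrices $X=UU^\top$ and $Y=VV^\top$ satisfy $XY=\delta^2I$, and

$$W'=\mathsf L_NS-2W,\qquad N=X+Y=(W^2+4\delta^2I)^{1/2},\qquad W(0)=0. \tag{1}$$

We use the following case of the length bound of D'Acunto and Kurdyka (2021).

**Theorem B.1.** *There is an absolute constant $C$ such that, for every polynomial of degree at most $4$ on $\mathbb R^p$, a gradient trajectory contained in a ball of radius $r$ has length at most $C^pr$.*

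**Proof of Proposition 3.1.** This is a standard full-rank argument. The trajectory is bounded, so it has finite length and converges. At the limit, $(I-S)X=(I+S)Y=0$.

Suppose that the limit $S_\infty$ has an eigenvalue above $1$. Choose $c>1$ below that eigenvalue and outside the spectrum, and let $\Sigma=\operatorname{sign}(S_\infty-cI)$. For large $\tau$, every solution of $u'=(S-I)u$ satisfies $(u^\top\Sigma u)'\ge2(c-1)u^\top\Sigma u$. Since $U$ is invertible, some combination of its columns has $u^\top\Sigma u>0$ at such a time. It then grows without bound, a contradiction.

The same argument applies to $V$, so $I\pm S_\infty\succeq0$. These are the optimality conditions for $\mathcal L_\lambda$ as a convex function of $X,Y\succeq0$. $\square$

Vector inputs can impose any affine constraint on a matrix.

**Lemma B.2.** *Let $d\ge2$, let $D$ be a rational symmetric $d\times d$ matrix with $\|D\|_{\rm op}\le2$, and let $\mathcal T$ be a rational subspace of symmetric matrices. In polynomial time one can construct a training set in dimension $2d^2$, with $\|x_i\|,|y_i|\le1$, on which the matrix of the net is always*

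$$\operatorname{diag}(W,\dots,W,-W,\dots,-W).$$

*Here $W$ solves (1) with $S=-R/\rho$, where $\rho=\lambda d^7/2$ and $R$ is the component of $W-D$ orthogonal to $\mathcal T$. The training loss is a constant multiple of $|R|^2$. For $a\ne b$ and rational $c$, some test input has output $cW_{ab}$, and it is a unit vector if $c=1$.*

**Proof.** Let $A$ range over the projections onto $\mathcal T^\perp$ of the $d^2$ matrices $\frac12(e_ae_b^\top+e_be_a^\top)$. Then $\sum_A\langle A,W-D\rangle A=R$. Put $B_\pm=(I\pm A)/2$, so that $B_+^2-B_-^2=A$.

View an input as $2d$ slots of length $d$. Place the columns of $B_+/d$ in the first $d$ slots and those of $B_-/d$ in the last $d$. Give this input the label $\langle A,D\rangle/d^2$. Include all variants obtained by successively:

- shifting both halves cyclically by the same amount;
- optionally exchanging the halves and negating the label;
- multiplying the slots by the first $2d$ signs in a row of a Hadamard matrix of order $H\in[2d,4d]$.

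This gives $n=2d^3H$ examples. At a matrix of the stated form, the residuals belonging to $A$ are $\pm\langle A,W-D\rangle/d^2$, with the minus sign for exchanged halves. The Hadamard columns are orthogonal, so the corresponding signed sum of the $xx^\top$ is $Hd^{-2}\operatorname{diag}(A,\dots,A,-A,\dots,-A)$. Thus (1) preserves the form, with the stated $S$.

For the test input, put $(ce_a+e_b)/2$ in the first slot and $(ce_a-e_b)/2$ in the last. $\square$

From now on, $W,X,Y,N$ and $\theta$ refer to this $d\times d$ system. In time $\tau$, it is the gradient flow of the quartic $|R|^2/4\rho+\|\theta\|^2/2$.

## C From Gradient Flow to Balance Laws

**Definition C.1.** A *device* is a rational affine map $\zeta\mapsto Z(\zeta)$ into symmetric block-diagonal matrices with blocks of size at most $3$. We require that $Z(0)$ is diagonal with entries in $(0,2]$, and that

$$\langle\phi(Z(0)),\partial_iZ\rangle=0\quad\text{for all }i\text{ and all }\phi:\mathbb R\to\mathbb R. \tag{2}$$

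Some coordinates $h_r$ of $\zeta$ are designated as *clocks*, with multiplicities $m_r\in\mathbb N$ and rates $\kappa_r\in(0,\kappa]$. The training set of the device is that of Lemma B.2 for the affine space

$$D+\sum_i\zeta_iT_i=Z(\zeta)\oplus\bigoplus_r\operatorname{diag}(1+h_r,1-h_r)^{\oplus m_r}\oplus\Big(1-\sum_rm_r\kappa_rh_r\Big).$$

The $T_i$ are assumed linearly independent, and they span $\mathcal T$.

Let $d$ be the size of this matrix, and $d_0$ its size when multiplicities are ignored. Let $\Pi\ge2^d$ bound $\|D^{-1}\|_{\rm op}$, each $|T_i|$, and $|\zeta|/|\sum_i\zeta_iT_i|$, uniformly in the rates.

Along the flow, write $W=D+E+R$ with $E=\sum_i\zeta_iT_i$. Put $s=\tau-\log\alpha$ and $s_0=\frac12\log(1/\kappa)$, so that $\delta=\kappa$ at $s_0$. The *impulse* on coordinate $i$ is

$$P_i(s)=\int_{s_0}^s\langle G,\partial_iZ\rangle,\qquad\text{where }\ \mathsf L_ZG=Z'.$$

We write $[e]_I$ for the total variation of a function on an interval $I$, and $\|e\|_{BV}=\sup|e|+[e]$.

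**Lemma C.2.** *There is an absolute constant $C$ such that the following holds if $\kappa\le\Pi^{-C}$, $\alpha\ge1/\kappa$ and $0<\lambda\le\kappa^3$.*

*(a) For $t\ge1$ and $s\le s_0$, we have $|\zeta|,|R|\le\sqrt\kappa$.*

*(b) Consider any interval starting at $s_0$ on which $Z\succeq I/\Pi$ and $|P_{h_r}|\le m_r\log\Pi$ for all $r$. On it, the following have $BV$ norm at most $\sqrt\kappa$:*

$$R,\qquad P_i\ \ (i\text{ not a clock}),\qquad h_r-\tanh(\kappa_rs-P_{h_r}/m_r).$$

*(c) On $[s_0,\infty)$, we have $\|W\|_{BV}\le C^{d_0}d$.*

The interval in (b) may be infinite.

**Proof.** Here $O(\cdot)$ hides fixed powers of $\Pi$. Note that $\rho\le\kappa^2$. The flow preserves the block structure and the equality of repeated blocks. Let $\mathsf P$ and $\mathsf P^\perp$ be the projections onto $\mathcal T$ and $\mathcal T^\perp$. From (1),

$$R'=-\rho^{-1}\mathsf P^\perp\mathsf L_NR-2R-2\mathsf P^\perp D.$$

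Let $k_0$ be the minimum of $\langle A,\mathsf L_NA\rangle$ over unit $A\in\mathcal T^\perp$ with this block structure. Always $k_0\ge4\delta$. The displayed equation and its derivative give

$$|R|'\le-(k_0/\rho+2)|R|+2|D|,\qquad |R'|'\le-(k_0/\rho)|R'|+2|N'||S|. \tag{3}$$

*Step 1: $\delta\ge1/\kappa$.* This period ends at a time $\tau_0\ge1$. By (3), $|R|\le|D|$ and $(|R|/\delta)'\le-4|S|+2|D|/\delta$. Hence $\int_0^{\tau_0}|S|=O(\kappa)$. Also,

$$E'=\mathsf P\mathsf L_{N-2\delta I}S-2E-2\mathsf PD,\qquad E(0)=-\mathsf PD.$$

We have $|N-2\delta I|\le|W|$, and $\mathsf PD=O(\kappa)$ by (2). So $E=O(\kappa)$. By (3), $R=O(\kappa)$ for $t\ge1$, and $R(\tau_0)=O(\rho)$.

Since the quartic decreases, $\|\theta\|^2=O(1/\kappa)$ after $\tau_0$. Theorem B.1 gives $[W]_{[\tau_0,\infty)}=O(1/\kappa)$. The same bound holds for $N$, because $|N'|\le|W'|+4\sqrt d\,\delta$. Moreover, $R'(\tau_0)=O(1/\kappa)$. So, as long as $1/k_0=O(1)$ after $\tau_0$, (3) yields

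$$|S|=O(1),\qquad |R|=O(\rho),\qquad\int_{\tau_0}|R'|=O(\rho/\kappa)=O(\kappa). \tag{4}$$

*Step 2: $1/\kappa\ge\delta\ge\kappa$.* Assume provisionally that $|W-D|\le\kappa^{3/4}$. Then $W\succeq I/2\Pi$, so (4) holds. Set

$$\mathsf H=(1+\delta)\mathsf L_N^{-1},\qquad \phi(w)=\frac{(1+\delta)w}{\sqrt{w^2+4\delta^2}}.$$

Since $\mathsf PS=0$, equation (1) gives

$$\mathsf P\mathsf H(E'+R')=-\mathsf P\phi(W).$$

Both $\mathsf H$ and its inverse have norm $O(1)$. The function $\phi$ is increasing and $O(1)$-Lipschitz on $[1/2\Pi,\infty)$, and $\mathsf P\phi(D)=O(\kappa)$ by (2). Therefore $|E'|=O(|E|+\kappa+|R'|)$.

Let $\mathsf H_0$ be $\mathsf H$ evaluated at $W=D$. Then $\|\mathsf H-\mathsf H_0\|=O(|W-D|)$. Monotonicity of $\phi$ gives $\langle\phi(D+E)-\phi(D),E\rangle\ge0$. Pairing the equation with $E$, we obtain

$$\langle\mathsf H_0E',E\rangle\le|E|\cdot O(\kappa+|R'|).$$

The operator $\mathsf H_0$ multiplies entry $(a,b)$ by $(1+\delta)/(n_a+n_b)$, where $n_a=(D_{aa}^2+4\delta^2)^{1/2}$. The logarithmic derivative of this factor is at most $\min\{2/(1+\delta),\,8\Pi^2\delta^2\}$. The integral of this bound is at most $\log\Pi$ plus an absolute constant.

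The period has length $\log(1/\kappa)$. Grönwall's inequality for $\langle\mathsf H_0E,E\rangle^{1/2}$ now gives $E=O(\kappa\log(1/\kappa))$. This justifies the provisional assumption and proves (a).

*Step 3: $s\ge s_0$.* Now $\|\theta\|^2\le3d$, and $\theta$ lies in an invariant linear subspace of dimension at most $6d_0$. Theorem B.1 on that subspace proves (c).

For (b), assume provisionally that $|R|\le\kappa$ and $1+h_r\ge\Pi^{-3}$. All blocks of $N$, except those of the entries $1-h_r$, are then at least $I/O(1)$. For $A\in\mathcal T^\perp$, the exceptional entries are determined by the others through $\langle A,T_{h_r}\rangle=0$. Hence $1/k_0=O(1)$, and (4) holds.

By (1), $S=WN^{-1}+\mathsf L_N^{-1}W'$. On the blocks of $Z$, we have $N=W+O(\delta^2)$, so

$$S=I+G+O(\delta^2+|R'|+\kappa|E'|).$$

The error has integral $O(\kappa)$. Likewise, the last diagonal entry of $S$ equals $1$ up to an error of integral $O(\kappa)$. Each $\partial_iZ$ is traceless by (2). So $\langle S,T_i\rangle=0$ gives $[P_i]=O(\kappa)$ when $i$ is not a clock.

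For a clock, let $X_\pm,Y_\pm,S_\pm$ be the entries belonging to $1\pm h_r$. Since $(\log X_\pm)'=2(S_\pm-1)$, the identity $\langle S,T_{h_r}\rangle=0$ gives

$$\tfrac12\log(X_+/X_-)=\kappa_rs-P_{h_r}/m_r+e,\qquad \|e\|_{BV}=O(\kappa\log(1/\kappa)).$$

Also $X_++X_-\ge1$, so $1/X_\pm=O(e^{2\kappa s})$ and $Y_\pm=\delta^2/X_\pm=O(\delta)$. From $Y_\pm'=-2(1+S_\pm)Y_\pm$ we get $\|Y_\pm\|_{BV}=O(\kappa)$. Thus $X_\pm=1\pm h_r$ up to $O(\kappa)$ in $BV$.

Apply $\tanh$ to the last display. For $\sup|e|\le1$ and any function $A$, the variation of $\tanh A-\tanh(A-e)$ is at most a constant times $[e]+\sup|e|\,[\tanh A]$. Here $[\tanh A]=O(1)$ by (c), which proves the clock formula. That formula gives $1+h_r\ge\Pi^{-2}$. Together with (4), this justifies the provisional assumptions. $\square$

## D Proofs for Universality

### D.1 Construction

In this section, $K$ denotes quantities of size $2^{\rm poly}$ that dep only on the input of Theorem 3.2. We choose $\eta,\bar\eta,1/M,\kappa$ in this order. Each is a negative power of two that is sufficiently small in terms of the earlier ones. Every required bound is a product of polynomially many earlier quantities or their inverses, so all parameters have polynomial bit length.

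**Squaring Programs.** A squaring program is a list of relations $v_j=\ell_j^2$, where $\ell_j$ is a linear form in the inputs and $v_1,\dots,v_{j-1}$. Its outputs are linear forms.

Every circuit whose output vanishes at zero can be put in this form. Subtract from each gate its value at zero, and use $4ab=(a+b)^2-(a-b)^2$. To keep the coefficients short, we round the values at zero of the gates of $F$ to polynomially many bits. This changes $F$ by at most $\epsilon/2$ on $\mathcal B$, because bounded gates amplify small errors by at most $K$. We continue to write $F$ for the result.

We use two programs.

- The *logic* has inputs $(z,c)$, gates $v_1,\dots,v_J$, and outputs $a_i=cF_i(z)$.
- Put $\mu=\eta^{4J+2}$ and $\vartheta=\mu^{-3}$. The *oscillator* has input $h$ and gates $u_1,\dots,u_{J'}$. By repeated squaring, it computes real outputs $b,c$ with $1+b+\mathrm ic=(1+\mathrm ih\vartheta^{-3})^{\vartheta^4}$.

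On $[0,1]$, the last polynomial is within $O(1/\vartheta)$ of $e^{\mathrm i\vartheta h}$ in $C^1$. The oscillator's gates are bounded by an absolute constant and have derivatives $O(\vartheta)$. Its output $c$ is fed to the logic.

**Blocks.** The coordinates of the device are $h,u,z,v$. The only clock is $h$, with multiplicity $1$ and rate $\kappa^3$.

Let $Q_m(w,\xi)$ be the $m\times m$ block with diagonal entries $w$ and off-diagonal entries $w\xi$. A *gate* for $v=\ell^2$, with weight $w$ and precision $\eta$, consists of

$$Q_2(3w\eta^3,\eta v),\qquad Q_3(w,\eta^3v+\eta\ell),\qquad Q_3(w,\eta^3v-\eta\ell).$$

The matrix $MZ$ has the following blocks:

1. For $u_j$, a gate of precision $\bar\eta$ and weight $\bar\eta^{\,4(j-J')-6}$.
2. For $z_i$, the block $Q_2(3\eta^3,\eta z_i)$.
3. For $v_j$, a gate of precision $\eta$ and weight $\eta^{4j}$.
4. For each $i$, the *integrator*

$$54\eta^5\begin{pmatrix}1&\mu a_i&\mu b\\ \mu a_i&1&\mu z_i\\ \mu b&\mu z_i&2\end{pmatrix}.$$

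Only off-diagonal entries vary, so (2) holds. Each coordinate has a block of its own, so the $T_i$ are independent. The test inputs read $z_i$ from the blocks in item 2.

### D.2 Impulses of the Blocks

We omit the common factor $1/M$.

A block $Q_m$ commutes with its derivative, so $G=\frac12(\log Q_m)'$. Its impulse on coordinate $j$ is the increment of $w\,\partial_j\xi\,\chi_m(\xi)$, where

$$\chi_2(\xi)=\operatorname{artanh}\xi,\qquad \chi_3(\xi)=\log\frac{1+2\xi}{1-\xi}=3\xi-\tfrac32\xi^2+O(\xi^3).$$

The impulses of a gate are therefore increments of functions of the form

$$3w\eta^5\big(v-\ell^2+O(\eta)\big)\ \text{ on }v,\qquad \partial_j\ell\cdot O(w\eta^2)\ \text{ on an earlier coordinate }j. \tag{5}$$

The remainders obey these bounds in $C^1$ as functions of $(v,\ell)$, with constants polynomial in a bound on $|v|$ and $|\ell|$.

For an integrator, expanding $GZ+ZG=Z'$ in $\mu$ gives

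$$\begin{aligned}
G_{12}&=\tfrac\mu2a_i'-\tfrac{\mu^2}6(bz_i)'+r_{12},\\
G_{23}&=\tfrac\mu3z_i'-\tfrac{\mu^2}6(a_ib)'+\tfrac{\mu^2}{18}a_ib'+r_{23}.
\end{aligned}\tag{6}$$

When $|a_i|,|b|,|z_i|\le K$, the remainders are at most $K\mu^3(|a_i'|+|b'|+|z_i'|)$. The impulse on coordinate $j$ is

$$108\eta^5\mu\int\big(G_{12}\,\partial_ja_i+G_{13}\,\partial_jb+G_{23}\,\partial_jz_i\big).$$

### D.3 Analysis

**Lemma D.1.** *Consider an interval starting at $s_0$ on which the conclusions of Lemma C.2(b) hold and $z$ stays within $\eta$ of $\mathcal B$. On it, each block above is at least half its value at $\zeta=0$, and $|P_h|\le1$. Moreover, with $\sigma=\tanh(\kappa^3s)$,*

$$\Big|z-\int F(z)\,d\sigma\Big|\le K\eta,\qquad [z]_I\le K\big(\vartheta[\sigma]_I+\eta\big)\ \text{ for every subinterval }I. \tag{7}$$

**Proof.** Call the coordinates and the forms $\ell_j,a_i,b,c$ *signals*. Let $K_0$ bound their values in the exact programs for $z\in\mathcal B$ and $h\in[0,1]$. Assume provisionally that every signal has absolute value at most $K_0+1$ and variation at most $\vartheta/\eta$. The claim on the blocks follows. Since $\kappa$ is chosen last, the initial values and errors from Lemma C.2 are absorbed in all errors below.

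*The clock.* The variation of $MP_h$ is bounded independently of $M$. Thus $\|P_h\|_{BV}$ and $\|h-\sigma\|_{BV}$ are at most $\bar\eta$ for large $M$.

*The oscillator.* Let $w_j$ be the weight of gate $u_j$, and divide its balance law by $3w_j\bar\eta^5\ge3/\bar\eta$. Later oscillator gates have weight at most $\bar\eta^4w_j$. The blocks in items 2–4 have impulses bounded independently of $\bar\eta$. So (5) gives

$$\|u_j-\ell_j^2\|_{BV}\le K'\bar\eta,$$

where $K'=2^{\rm poly}$ does not depend on $\bar\eta$.

The $BV$ norm is submultiplicative. By induction over the gates, for small $\bar\eta$ every oscillator signal is within $\eta/2$ in $BV$ of its exact value at input $\sigma$. In particular,

$$\|b+1-\cos\vartheta\sigma\|_{BV}\le\eta,\qquad\|c-\sin\vartheta\sigma\|_{BV}\le\eta. \tag{8}$$

*The feedback loop.* Let $\Lambda_I$ be the variation of $(b,c,z,v)$ on $I$. Divide the balance law for $v_j$ by $3\eta^{4j+5}$, and that for $z_i$ by $3\eta^5$. The entry $G_{13}$ does not occur in these laws, since $b$ involves only $h$ and $u$. Equations (5) and (6) give

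$$v_j=\ell_j^2+e_j,\qquad z_i=\tilde z_i+\tilde e_i,\qquad \tilde z_i:=-2\mu^3\int a_i\,db, \tag{9}$$

where every error $e$ satisfies

$$\sup|e|\le K\eta,\qquad[e]_I\le K\eta(\Lambda_I+1). \tag{10}$$

Indeed, the gate remainders, the later gates and the exact derivatives in (6) contribute functions of $(b,c,z,v)$ of $C^1$ norm at most $K\eta$. The remainders in (6) contribute a total variation of at most $K\eta^{-4J}\mu^4\cdot\vartheta/\eta=K\eta$.

By (8), $[b]_I+[c]_I\le2\vartheta[\sigma]_I+2\eta$. Also $[\tilde z]_I\le K\mu^3[b]_I$. Induction through (9) gives

$$\Lambda_I\le K(\vartheta[\sigma]_I+\eta)+K\eta\Lambda_I.$$

We absorb the last term. The same induction puts every logic signal within $K\eta$ of its exact value. These bounds strictly improve the provisional assumptions and prove the second part of (7).

Finally, $a_i=F_i(\tilde z)\sin\vartheta\sigma+O(K\eta)$. Since $\mu^3\vartheta=1$,

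$$\tilde z=\int F(\tilde z)\,(1-\cos2\vartheta\sigma)\,d\sigma+O(K\eta).$$

We have $[\tilde z]\le K$, so integration by parts bounds the cosine term by $K/\vartheta$. Together with $|z-\tilde z|\le K\eta$, this proves (7). $\square$

**Proof of Theorem 3.2.** For large $\Pi$, Lemma D.1 strictly improves the hypotheses of Lemma C.2(b). By continuity, both lemmas apply until the predictions leave $\mathcal B$. The predictions differ from the coordinates $z_i$ by at most $M\eta^{-4}|R|$. Before $s_0$, Lemma C.2(a) applies, and $\sigma\le\kappa$. The loss bound follows from $|R|^2\le\kappa$ and $|R(0)|\ge1$. Taking $\eta$ and then $\kappa$ small completes the proof. $\square$

**Proof of Corollary 3.3.** Choose a rational polynomial map $p$ with $p(0)=0$ that is within $\epsilon/2$ of $\gamma\circ\operatorname{artanh}$ on $[0,1]$. Apply Theorem 3.2 to $F(z_0,z)=(1,\frac{dp}{d\sigma}(z_0))$, with a large box and accuracy $\epsilon'$. Then $|z_0-\sigma|\le\epsilon'$, and so $z=p(\sigma)+O_p(\epsilon')$. For small $\epsilon'$, the predictions never leave the box and have the required accuracy. $\square$

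## E Proof of Theorem 3.4

### E.1 A Robust Computation

The following problem is PSPACE-hard. Given a Boolean circuit $\mathcal C:\{0,1\}^k\to\{0,1\}^k$ and an integer $T\ge1$ in binary, find the first bit of $\mathcal C^T(0)$. To see this, let $\mathcal C$ perform one step of a polynomial-space machine, with the initial configuration encoded as zero and acceptance recorded in the first bit.

Let $\tilde{\mathcal C}:[0,1]^k\to[0,1]^k$ be obtained by writing NAND as $1-ab$. Let $\operatorname{rd}$ be a polynomially long iterate of $3\xi^2-2\xi^3$. It maps $[-\frac12,\frac32]$ into $[0,1]$. Within distance $\frac14$ of $0$ or $1$, each iteration contracts that distance by a factor of at most $\frac78$.

Repeated squaring gives a circuit $\operatorname{si}(r)$ within $0.01$ of $\sin2\pi Tr$ on $[-\frac12,\frac32]$. Put

$$\pi_\pm(r)=\operatorname{rd}\big(((1\pm\operatorname{si}(r))/2)^3\big).$$

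The pulse $\pi_\pm$ is exponentially small when $\pm\sin2\pi Tr\le0$. It is exponentially close to $1$ when $\pm\sin2\pi Tr\ge\sqrt3/2$, which is one sixth of each period.

On $z=(r,p,\hat p)\in[-\frac12,\frac32]^{2k+1}$, let $F$ be the vector field

$$\dot r=1,\qquad \dot{\hat p}=30T\pi_+(r)\big(\tilde{\mathcal C}(\operatorname{rd}p)-\hat p\big),\qquad \dot p=30T\pi_-(r)\big(\operatorname{rd}\hat p-p\big).$$

Its gate values and Lipschitz constant are at most $2^{\rm poly}$. If (7) holds, then $\bar z=\int F(z)\,d\sigma$ solves this equation in time $\sigma$ with velocity error at most $K\eta$. Choose the number of rounding iterations, and then $\eta$, so that this error, the rounding errors and the inactive pulse together contribute at most $0.01$ to each velocity.

Suppose that $p$ is within $0.05$ of $\mathcal C^j(0)$ at time $j/T$. During the first half-period, it moves by at most $0.005$. Meanwhile $\hat p$ contracts toward $\mathcal C^{j+1}(0)$ by a factor of at most $e^{-4.9}$, and ends within $0.02$ of it. During the second half-period, the same estimates copy this string into $p$. All coordinates stay in $[-0.1,1.1]$.

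By induction, $z$ never leaves the box. The linear form $o=2p_1-r$ starts at $0$, up to a negligible error. It ends within $0.05$ of the answer $\mathsf a$, where $\mathsf a=+1$ for acceptance and $\mathsf a=-1$ otherwise.

### E.2 Amplifying the Answer

Add a coordinate $g$, a clock $h_1$ of multiplicity $1$ and rate $\kappa$, and a clock $h_2$ of multiplicity $L$ and rate $\kappa^5$. With $q=1-2h_1+2h_2$, add to $Z$ the blocks

$$\begin{pmatrix}1&g\\ g&q\end{pmatrix},\qquad (2-q),\qquad \frac1MQ_2(\eta^4,\ \eta o-\eta_*g).$$

Condition (2) still holds. Let $x_*$ be the unit input that reads $g$.

Put $\beta=\eta^5\eta_*/2M$ and $\Delta_0=2\cdot3^{-L/2}$. Choose the integer $L=O(\log(1/\beta))$ so that $100\le\beta/\sqrt{\Delta_0}\le200$. We choose $\eta_*$ after $M$ and before $\kappa$, so that

$$L\beta\vartheta^5\le1,\qquad\eta_*\|g\|_{BV}\le\eta^2.$$

Polynomially many bits suffice by Lemma C.2(c), since $d_0$ does not depend on $\eta_*$ or $L$.

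Only the third new block acts on the old coordinates. It adds an error satisfying (10) to the equations for $z$. Thus Lemma D.1 and Section E.1 remain valid.

**Equations of the Amplifier.** On the first block, put

$$\Delta=q-g^2,\qquad \omega=g/\sqrt\Delta,\qquad \Gamma=\int G_{12}.$$

From $Z'=GZ+ZG$ we have $G_{11}=-gG_{12}$, $(\log\Delta)'=2\operatorname{tr}G$, and $g'=g\operatorname{tr}G+(1+q)G_{12}$. Hence

$$d\omega=\frac{1+q}{\sqrt\Delta}\,d\Gamma. \tag{11}$$

The balance law for $g$ says that $\Gamma=\beta\eta^{-1}\operatorname{artanh}(\eta o-\eta_*g)$, up to $O(\sqrt\kappa)$ in $BV$. By (7),

$$|\Gamma-\beta o|\le K\beta\eta,\qquad[\Gamma]_I\le K\beta\big(\vartheta[\sigma]_I+\eta\big). \tag{12}$$

The impulses on $h_1$ and $h_2$ are $-\nu$ and $\nu$, where

$$\nu=\log\frac\Delta{2-q}+2\int g\,d\Gamma+O(\sqrt\kappa)=\log\frac\Delta{2-q}+O(\beta\vartheta^2). \tag{13}$$

Up to $\sqrt\kappa$, the clocks are therefore

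$$h_1=\tanh(\kappa s+\nu),\qquad h_2=\tanh(\kappa^5s-\nu/L). \tag{14}$$

**The Blocks Stay Positive.** Assume provisionally that $\Delta,\,2-q\ge\Delta_0/10$. Then $|\nu|\le L$, so the hypotheses of Lemma C.2(b) hold for a suitable $\Pi=2^{\rm poly}$. Equations (11) and (12) give $|\omega|\le K\vartheta$. Thus $q=\Delta(1+\omega^2)\le\vartheta^4\Delta$.

If $\Delta\le2\Delta_0$, it follows that $q\le\beta$, and so $h_2=h_1+(q-1)/2\le(1+\beta)/2+\sqrt\kappa$. Since $\operatorname{artanh}\frac12=\frac12\log3$, (14) gives $-\nu/L\le\frac12\log3+2\beta$. By (13), in all cases

$$\Delta\ge(1-\vartheta^{-2})\Delta_0. \tag{15}$$

If $q\ge3/2$, then $h_2\ge h_1+\frac14$. This forces $\nu<0$ in (14), and hence $2-q\ge\Delta/2$ by (13). Both provisional bounds are strictly improved, so they hold for all $s\ge s_0$.

**Squeezing: $s\le\kappa^{-2}$.** Here $[\sigma]\le\kappa$. Equations (11), (12) and (15) give $|\omega|\le K\eta$, and so $|g|\le K\eta$.

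**Computing: $\kappa^{-2}\le s\le\kappa^{-4}$.** Now $h_1\ge1-2\sqrt\kappa$, and $q>0$ gives $h_2\ge\frac12-2\sqrt\kappa$. Since $\kappa^5s\le\kappa$, equations (13) and (14) yield $\Delta\le(1+\vartheta^{-2})\Delta_0$. In particular, $g^2\le q\le\beta$.

The coefficient in (11) is then $\Delta_0^{-1/2}(1+O(\vartheta^{-2}))$. During this period, $\sigma$ rises from at most $\kappa$ to at least $1-\kappa$. By (12) and Section E.1, the increment of $\mathsf a\Gamma$ is at least $0.9\beta$, while $[\Gamma]\le K\beta\vartheta$. So $\mathsf a\omega\ge85$ at the end of the period.

**Expanding: $s\ge\kappa^{-4}$.** The remaining variation of $\sigma$ is at most $\kappa$. As in the first period, $\omega$ changes by at most $K\eta$. Thus $\mathsf a\omega\ge80$ forever.

For $s\ge\kappa^{-6}$, (14) puts both new clocks within $2\sqrt\kappa$ of $1$. Hence $q=1+O(\sqrt\kappa)$, and

$$g=\sqrt q\,\frac\omega{\sqrt{1+\omega^2}}$$

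is within $10^{-3}$ of $\mathsf a$.

The prediction at $x_*$ differs from $g$ by at most $|R|\le\sqrt\kappa$. With Lemma C.2(a), this proves items 2 and 3 of the theorem. Every block of $D+E$ has operator norm at most $3$, and $|R|^2\le\kappa|R(0)|^2$, which proves item 1. Finally, the point of the affine space with $g=1$ and all other coordinates zero fits the training set and has output $+1$ at $x_*$. $\square$
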